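# On Training Any Classifier from Only Unlabeled Data without Any Class Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from several sets of unlabeled (U) data if their class priors are given, but these priors are seldom known. We prove that *no class prior is needed* when the abundances of the classes fluctuate independently from set to set. The law of the fluctuations may be unknown, and the class-conditional distributions are arbitrary. The reason is an exact *nonlinear risk rewrite*: up to the naming of its outputs, the error of any classifier is expressed through the complex zeros of observable generating functions. For identically distributed fluctuations, we train any $K$-class model of finite capacity to excess error $\epsilon$ from $\exp(\tilde O(\epsilon^{-1/3}))\ln K$ U sets, and we prove that *no learner can improve the exponent $1/3$*. If the target classifier has precision bounded below, $\mathrm{poly}(1/\epsilon)\ln K$ sets suffice. For binary classification, and for the balanced error with any $K$, independence alone is enough.

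## 1 Introduction

Empirical risk minimization (ERM) requires an estimate of the risk, and labels are only one way to obtain it. Lu et al. (2019) showed that two U sets with different class priors are another. Their *risk rewrite* expresses the risk of any binary classifier through the two U distributions. It uses three numbers as supervision, namely the two training priors and the test prior, and they argued that fewer should not suffice. The $K$-class version uses at least $K$ sets and the whole matrix of their priors (Tang et al., 2022).

These numbers are hard to obtain, since measuring a class prior normally takes labels. Methods that estimate them instead restrict the class-conditional distributions, typically by requiring a region where each class occurs alone. This gives up a main attraction of ERM, which is to compete with the best classifier in a model on *every* distribution.

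We keep that guarantee by using the way in which the priors come to differ. Suppose that U sets are collected on different days or at different sites, and that the abundance of each class varies for its own reasons. The number of points in a decision region then varies from set to set. A pure region inherits the fluctuation of one class, while a mixed region averages several. This effect has an exact measure. The moment generating function of an independent sum is a product, so its zero nearest to the origin comes from the heaviest class in the region. The mass of that class is precisely what the region contributes to the accuracy.

This paper asks whether an arbitrary classifier can be trained from U sets with no class prior at all, and how many sets this takes. The answer has three parts:

- It is impossible for general fluctuations, even exchangeable and uncorrelated ones (Theorem 2 in Sec. 3).
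- It is possible for independent fluctuations, through an exact risk rewrite (Theorems 3–5 in Sec. 4).
- In the i.i.d. case, the number of sets can be far below $K$, and its worst-case dependence on $\epsilon$ is $\exp(\epsilon^{-1/3+o(1)})$ (Theorems 4 and 6).

**Table 1.** Number of U sets for excess error $\epsilon$ when no class prior is given. The second and third rows assume that every prior is at least a constant times $1/K$.

| Fluctuations | Performance measure | Number of U sets |
|---|---|---|
| exchangeable, $K\ge3$ | either error | impossible |
| independent | balanced error | $(K/\epsilon)^{O(\min\{K,1/\epsilon\})}$ |
| independent, $K=2$ | classification error | $\mathrm{poly}(1/\epsilon)$ |
| independent, $K=3$ | classification error | impossible |
| i.i.d. | classification error | $\exp(\tilde O(\epsilon^{-1/3}))\ln K$, with $1/3$ optimal |
| i.i.d., precision bounded below | classification error | $\mathrm{poly}(1/\epsilon)\ln K$ |

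## 2 Problem setting and related work

Let $X\in\mathcal X$ and $Y\in[K]$ be the input and output, where $K\ge2$. We write $p_y$ for the class-conditional distributions, $\pi_y>0$ for the class priors, and $\mu=\sum_y\pi_yp_y$ for the marginal. Nothing is assumed about $p_1,\dots,p_K$.

**Data generation process.** We observe $m$ independent and identically generated U sets. Set $s$ has a hidden vector of *fluctuations* $\xi_s=(\xi_{s1},\dots,\xi_{sK})$, whose entries are nonnegative with mean one. Given $\xi_s$, each class $y$ independently contributes $\mathrm{Poisson}(n\pi_y\xi_{sy})$ points drawn from $p_y$, and the labels are discarded. Equivalently, the set consists of $\mathrm{Poisson}(nZ_s)$ points drawn from

$$\sum_y\theta_{sy}p_y,\qquad\text{where}\quad \theta_{sy}=\frac{\pi_y\xi_{sy}}{Z_s},\quad Z_s=\sum_y\pi_y\xi_{sy}.$$

Thus $n$ is the expected size of a set, and the test distribution is the pooled population.

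Fix $B\ge2$ and $0<\sigma^2\le1/3$. Let $\mathcal N$ be the family of laws on $[0,B]$ with mean one and variance at least $\sigma^2$. We consider two conditions:

- **(Ind)** $\xi_{s1},\dots,\xi_{sK}$ are independent, with laws $\nu_1,\dots,\nu_K\in\mathcal N$.
- **(IID)** In addition, $\nu_1=\dots=\nu_K=\nu$.

The learner knows $K$, $n$ and the bounds $B,\sigma$. It does not know any $\theta_{sy}$, $\pi_y$ or $\nu_y$. Note that (IID) concerns relative fluctuations and allows arbitrary class imbalance.

**Performance measures.** A classifier $g:\mathcal X\to[K]$ has decision regions $A_a=g^{-1}(a)$. U data cannot reveal what the classes are called, so we evaluate $g$ after the best *naming* $\lambda:[K]\to[K]$ of its outputs. The classification error and the balanced error are

$$R(g)=\min_\lambda\Pr\{\lambda(g(X))\ne Y\}=1-\sum_a\max_y\pi_yp_y(A_a),\tag{1}$$

$$R_{\rm bal}(g)=1-\frac1K\sum_a\max_yp_y(A_a).\tag{2}$$

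A naming need not be one-to-one. Since $R(g)$ is at most the usual error of $g$, a classifier that competes with a model $\mathcal G$ under $R$ also competes, once named, with the best usual error in $\mathcal G$.

**Related work.** Risk rewrite and its successors take the priors as input (Lu et al., 2019, 2021; Tang et al., 2022). For two classes, the balanced error can be minimized without them (du Plessis et al., 2013; Menon et al., 2015).

Otherwise, unknown priors have been handled through irreducibility (Scott et al., 2013; Katz-Samuels et al., 2019), anchor regions (Roberts et al., 2022; Bonnet-Guerrini et al., 2026), or independence between features (Kanamori et al., 2026). These results restrict the $p_y$ and need $m\ge K$. Closest in aim is Roberts et al. (2022), who proposed grouping inputs that shift together.

Our data generation process is the *discrete ICA* model of Podosinnikova et al. (2015), which generalizes that of Canny (2004), placed on an arbitrary input space. Their moment methods recover linearly independent $p_y$. Identifiability of ICA without linear independence is classical (Kagan et al., 1973; Eriksson & Koivunen, 2004), and the identity (5) below belongs to that tradition. For Dirichlet priors, parameter recovery rates without anchors or linear independence were recently obtained in arXiv:2612.41741. We do not recover parameters. This lets our bounds hold uniformly over all $p_y$, with no condition number, and with fewer sets than classes.

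Several tools have precedents. Cumulant contrasts go back at least to Donoho (1981). Chen et al. (2020) use cumulants to estimate the leading coefficients of a linear form in i.i.d. variables of known law, and they use a zero of the generating function to find nonvanishing cumulants. The square root in our Lemma 11 is analogous to the Chebyshev speed-up for the largest root of a real-rooted polynomial (Anari et al., 2018). Regular polygons are a known way to match moments in lower bounds (e.g., Diakonikolas et al., 2020).

## 3 Learning from arbitrary fluctuations

We first show that some condition on the fluctuations is necessary. All proofs are in Appendix A.

### 3.1 A brief review of risk rewrite

Lu et al. (2019) write the risk as a linear combination of expectations over the U distributions, with coefficients computed from the priors. Without priors, we allow a nonlinear expression. We also allow an unknown offset and positive scale, since neither changes the minimizer. Let $N_s(A)$ be the number of points of set $s$ in $A$.

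**Definition 1.** A performance measure is *rewritable without class priors* over a family of problems if there is one functional $V$ with the following property. For each problem there are constants $c_0$ and $c_1>0$ such that the measure of every classifier $g$ equals
$$c_0-c_1V\big(\text{law of }(N_s(A_1),\dots,N_s(A_K))\big).$$

### 3.2 Impossibility of learning

**Theorem 2.** *There is an absolute constant $c>0$ for which the following holds. In each case below, there are two problems whose U data have the same law, and every classifier exceeds the Bayes error by at least $c$ in one of them.*

- *(a) $K\ge2$ and $\xi_{sy}=1$.*
- *(b) $K\ge3$ and $\xi_s$ is uniform on the Euclidean unit ball centered at $(1,\dots,1)$.*
- *(c) $K=3$ and (Ind) holds.*

*In (a) and (b) the priors are uniform, so that $R=R_{\rm bal}$.*

Hence, in these cases, no rewrite exists and no learner is consistent, even for a model with two elements. Case (a) is the situation of a single U set. Case (b) shows that exchangeable and uncorrelated fluctuations cannot replace independent ones. Case (c) shows that, beyond two classes, the classification error requires more than independence.

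## 4 Learning from independent fluctuations

We now show that (IID) suffices for $R$. We also show that (Ind) suffices for $R_{\rm bal}$, and for $R$ when $K=2$.

### 4.1 Possibility of risk rewrite, and risk estimators

For a region $A$, put
$$F_s(A)=\sum_y\pi_yp_y(A)\,\xi_{sy}.$$
Let $P_A$ be the law of $F_s(A)$, and $\bar P_A$ the law of $(F_s(A),Z_s)$. We write $M_P$ for the moment generating function of a law $P$, with complex arguments. Both laws are determined by the law of the counts, because the Poisson generating function gives

$$M_{\bar P_A}(z,w)=\mathbb E\Big[\Big(1+\frac{z+w}n\Big)^{N_s(A)}\Big(1+\frac wn\Big)^{N_s(\mathcal X\setminus A)}\Big].\tag{3}$$

We read two quantities from the zeros:

- $\Lambda(P)$ is the reciprocal of the smallest modulus of a zero of $M_P$, or $0$ if there is no zero.
- $S(\bar P)$ is the largest real $f$ such that $M_{\bar P}$ vanishes on a whole complex line $\{(z,w):fz+w=c\}$, for some $c\in\mathbb C$.

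For two classes we also need a function of $f_+,f_-\in[0,1]$ and $v\in\mathbb R$. If $f_+\le f_-$, set $\Gamma(f_+,f_-,v)=0$. Otherwise, let $\alpha$ be $(v-f_-)/(f_+-f_-)$ clipped to $[0,1]$, and set
$$\Gamma(f_+,f_-,v)=\max\big\{0,\ \min\{\alpha,1-\alpha\}-\alpha(1-f_+)-(1-\alpha)f_-\big\}.$$

**Theorem 3.** *Under (IID), $R$ is rewritable without class priors. There is a constant $\rho_\nu\in[1/B,\,4B/\sigma^2]$, depending only on $\nu$, such that every classifier satisfies*

$$R(g)=1-\rho_\nu\sum_a\Lambda(P_{A_a}).\tag{4}$$

*Under (Ind), every classifier satisfies*

$$R_{\rm bal}(g)=1-\frac1K\sum_aS(\bar P_{A_a}),\tag{5}$$

*and, if $K=2$,*

$$R(g)=\min\{\pi_1,\pi_2\}-\Gamma\big(S(\bar P_{A_1}),\,1-S(\bar P_{A_2}),\,\mu(A_1)\big).\tag{6}$$

The unknown law $\nu$ enters (4) only through a positive factor, so ERM does not need to know it.

Zeros can be sensitive to noise, so our estimators use the zeros of fitted laws. Put $\widehat F_s(A)=N_s(A)/n$, and let $\widehat P_A$ be the empirical law of these $m$ numbers. Let $W_1$ be the Wasserstein distance.

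For $\beta\in[1/K,1]$, let $\mathcal P_\beta$ contain the laws of $\sum_yu_y\xi_y$, where $u\in[0,\infty)^K$ satisfies $\max_yu_y\ge\beta\sum_yu_y$ and the $\xi_y$ are i.i.d. with some law in $\mathcal N$. Given a penalty $L$, define

$$\widehat\Lambda(A)=\sup_{Q\in\mathcal P_\beta}\big[\Lambda(Q)-L\,W_1(Q,\widehat P_A)\big],\qquad \widehat g\in\arg\max_{g\in\mathcal G}\sum_a\widehat\Lambda(A_a).\tag{7}$$

Under (Ind), we assume $\pi_y\ge\kappa/K$ for all $y$ and a known $\kappa>0$. Let $\bar{\mathcal P}$ be the compact family of laws of
$$\Big(\sum_y\pi_yf_y\xi_y,\ \sum_y\pi_y\xi_y\Big),$$
over all such priors, all $f\in[0,1]^K$, and all independent $\xi_y$ with laws in $\mathcal N$. Set $\widehat S(A)=S(Q)$, where $Q\in\bar{\mathcal P}$ is nearest in $W_1$ to the empirical law of $(\widehat F_s(A),\widehat F_s(\mathcal X))$. Also set $\widehat\mu(A)=\frac1m\sum_s\widehat F_s(A)$. Let $\widehat g_{\rm bal}$ and $\widehat g_{\rm bin}$ minimize over $\mathcal G$ the plug-in versions of (5) and (6), respectively.

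Each objective depends on $g$ only through its $m\times K$ table of prediction counts. It can therefore be used for validation as well as training.

**Simplification.** Under (IID), the $r$-th cumulant of $F_s(A)$ is that of $\nu$ times $\|u\|_r^r$, where $u_y=\pi_yp_y(A)$. Moreover,
$$\|u\|_\infty\le\|u\|_r\le\|u\|_\infty^{1-1/r}\|u\|_1^{1/r}\le\|u\|_\infty+\|u\|_1/r.$$
Hence, if the $r$-th cumulant of $\nu$ is nonzero, a maximizer of $\sum_a|\mathrm{cum}_r(F_s(A_a))|^{1/r}$ has excess error at most $1/r$. The estimator (7) does not require us to know such an $r$.

### 4.2 Consistency and convergence rate

Let $d$ be the VC dimension of $\{g^{-1}(I):g\in\mathcal G,\ I\subseteq[K]\}$. It is finite whenever $\mathcal G$ has finite Natarajan dimension, which includes linear models and ReLU networks of fixed architecture. As usual, suprema and selections are assumed measurable. Write
$$\chi_{m,n}=(\ln K/m)^{1/4}+(d/n)^{1/2}.$$

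Call $g$ *$\beta$-precise* if $\max_y\pi_yp_y(A_a)\ge\beta\mu(A_a)$ for every $a$. Every classifier is $1/K$-precise, so the choice $\beta=1/K$ imposes no restriction.

**Theorem 4.** *Assume (IID). There is a constant $C$, depending only on $B$ and $\sigma$, with the following property. For $\epsilon\in(0,1/3]$ and $\beta\in[1/K,1]$, run (7) with*

$$L=\exp\Big(C\min\big\{\beta^{-1}\ln(1/\epsilon),\ \epsilon^{-1/3}\ln^C(1/\epsilon)\big\}\Big).\tag{8}$$

*Then, for every $\beta$-precise $g\in\mathcal G$,*
$$\mathbb E[R(\widehat g)]-R(g)\le C(\epsilon+L\chi_{m,n}).$$

Thus $m\ge(L/\epsilon)^4\ln K$ sets of expected size $n\ge(L/\epsilon)^2d$ give excess error $O(\epsilon)$. For fixed $\beta$, the factor $L$ is polynomial in $1/\epsilon$. Taking $\beta=1/K$ and letting $\epsilon\to0$ slowly gives consistency, uniformly over all $p_y$, $\pi_y$ and $\nu\in\mathcal N$.

With many small classes, even the set sizes are unnecessary. Suppose each set has exactly $n$ points, so that $\widehat F_s(A)$ is a frequency. Then Theorem 4 holds with $(\sum_y\pi_y^2)^{1/2}$ added to $\chi_{m,n}$. For uniform priors this term is $K^{-1/2}$.

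**Theorem 5.** *Assume (Ind) and $\min_y\pi_y\ge\kappa/K$. There is a constant $C$, depending only on $B,\sigma,\kappa$, such that for every $\epsilon\in(0,1/3]$ and $L'=(K/\epsilon)^{C\min\{K,1/\epsilon\}}$,*
$$\mathbb E[R_{\rm bal}(\widehat g_{\rm bal})]-\inf_{\mathcal G}R_{\rm bal}\le C(\epsilon+L'\chi_{m,n}).$$
*If $K=2$, then also*
$$\mathbb E[R(\widehat g_{\rm bin})]-\inf_{\mathcal G}R\le C(\epsilon+L'\chi_{m,n})^{1/2}.$$

In the binary problem, therefore, polynomially many U sets with independent fluctuations replace all three class priors.

### 4.3 Optimality of the convergence rate

The exponent in (8) comes from two ways of locating the smallest zero for a region of precision $\gamma$. The first uses that only $O(1/\gamma)$ zeros have comparable modulus, and costs $\exp(\tilde O(1/\gamma))$ sets. The second uses that these zeros lie on a bounded number of rays, and costs $\exp(\tilde O(\sqrt{\gamma/\epsilon}))$ sets. The two costs meet at $\gamma=\epsilon^{1/3}$. The next theorem shows that no learner does better.

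**Theorem 6.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $K\ge\epsilon^{-1/3}$. There are a finite model $\mathcal G$ and a finite family of (IID) problems, all with $\pi_y=1/K$ and $\nu$ uniform on $[0,2]$, such that any learner achieving*
$$\mathbb E[R(\widehat g)]-\min_{\mathcal G}R\le\epsilon$$
*on every problem in the family needs $m\ge\exp(c\,\epsilon^{-1/3})$. This holds for every $n$, even if the learner knows $\nu$ and the test priors and may output any $\widehat g:\mathcal X\to[K]$.*

## 5 Conclusions

We showed that class priors can be removed from the supervision needed to train an arbitrary classifier from U data, provided that class abundances fluctuate independently. For the multi-class classification error, we also assumed a common law for the fluctuations, and showed that this cannot simply be dropped. The risk is then rewritten through zeros of generating functions, and the resulting method attains the optimal exponent in the number of U sets.

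The results are statistical. The constants are large, and we claim neither computational efficiency nor optimality of $L'$ or of the factor $\ln K$.

## A Proofs

Positive constants $c$ and $C$ may change from line to line. They depend only on the parameters allowed in the statement being proved. The letter $\pi$ without a subscript is the usual number.

### A.1 Proof of Theorem 2

The following construction is also used for Theorem 6. Given an integer $2\le t\le K$, divide the classes into blocks of sizes $t_j\in[t,2t)$. Let $\mathcal X$ be a disjoint union of circles, one for each block, and let $\pi_y=1/K$.

For a vector $\omega$ of bits, the $y$-th class of block $j$ lives on circle $j$ and has density
$$\frac1{2\pi}\Big[1+\cos\Big(x-\frac{(2y+\omega_j)\pi}{t_j}\Big)\Big].$$
Given the fluctuations $\xi_y$ of this block, the Poisson intensity on circle $j$ is

$$\frac n{2\pi K}\Big[U_j+\mathrm{Re}\big(e^{i\omega_j\pi/t_j}V_j\,e^{-ix}\big)\Big],\qquad U_j=\sum_{y=1}^{t_j}\xi_y,\quad V_j=\sum_{y=1}^{t_j}\xi_ye^{2\pi iy/t_j}.\tag{9}$$

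Let $\mathcal E_\omega(g)$ be $R(g)$ minus the Bayes error in problem $\omega$.

**Lemma 7.** *Let $K'=\sum_{j:\omega_j\ne\omega'_j}t_j$. Every $g:\mathcal X\to[K]$ satisfies*
$$\mathcal E_\omega(g)+\mathcal E_{\omega'}(g)\ge\frac{cK'}{Kt^3}.$$

*Proof.* The multiples of $\pi/t_j$ cut circle $j$ into $2t_j$ arcs. Call the middle half of each arc a *core*.

In either problem, a point of a core is within $3\pi/(4t_j)$ of the mode of its Bayes class. It is at least $5\pi/(4t_j)$ from every other mode on that circle. The Bayes class therefore exceeds every other class in density by at least
$$\frac1\pi\sin\frac\pi{t_j}\,\sin\frac\pi{4t_j}\ge\frac c{t^2}.$$

The pair of Bayes labels under $(\omega,\omega')$ is constant on each core. On the cores of circle $j$ it takes $2t_j$ values if $\omega_j\ne\omega'_j$, and $t_j$ values otherwise. This makes $K+K'$ values in all.

For any two namings, $(\lambda(g(x)),\lambda'(g(x)))$ takes at most $K$ values. Hence there are $K'$ cores on which, at every point, one of the two named classifiers differs from its Bayes label. Each such core has length at least $c/t$, so it adds at least $c/(Kt^3)$ to the sum of the excess errors. ∎

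For (a) and (b), take $\omega=(0,\dots,0)$ and $\omega'=(1,\dots,1)$, so that $K'=K$. By Lemma 7, it remains to check that the data have the same law for some constant $t$.

In (a), take $t=2$. Then every $V_j$ is zero, and (9) does not depend on $\omega$.

In (b), take $t=3$. The vectors $(\cos(2\pi y/t_j))_y$ and $(\sin(2\pi y/t_j))_y$ have equal length. They are orthogonal to each other and to the all-ones vector of the block. A rotation in their plane preserves the law of $\xi_s$, rotates $V_j$, and fixes all the other quantities in (9). So the law of the data does not depend on $\omega$.

For (c), let $\mathcal X=\{1,\dots,5\}$ and
$$p_1(x)=\frac{x-1}{10},\qquad p_2(x)=\frac{5-x}{10},\qquad p_3(x)=\frac15.$$
Let $b_1,b_2,b_3$ be independent and uniform on $\{0,2\}$. Define two problems by setting $(34\pi_y\xi_y)_y$ equal to
$$(9b_1+1,\ 9b_2+1,\ 14b_3)\qquad\text{or}\qquad(9b_1,\ 9b_2,\ 14b_3+2).$$
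The priors are $(10,10,14)/34$ and $(9,9,16)/34$, and both problems satisfy (Ind). Their intensities coincide, because $p_1+p_2=2p_3$.

The unique Bayes labels of the five points are $(2,2,3,1,1)$ and $(2,3,3,3,1)$. These form five distinct pairs, so a classifier with three outputs cannot be named to match both. Any mismatch costs at least $2/340$. ∎

### A.2 Proof of Theorem 3

For $\nu\in\mathcal N$, let $\rho_\nu$ be the smallest modulus of a zero of $M_\nu$. Put $\rho_0=4B/\sigma^2$.

**Lemma 8.** *$M_\nu$ has a zero, and $1/B\le\rho_\nu\le\rho_0$.*

*Proof.* If $|z|\le1/B$, then $e^{z\xi}$ has positive real part for all $\xi\in[0,B]$, so $M_\nu(z)\ne0$.

Suppose $M_\nu$ has no zero in $|z|<\rho$. Then $\ln M_\nu$ is analytic there, vanishes at $0$, and has real part at most $B\rho$. Carathéodory's inequality bounds the modulus of its $z^2$ coefficient by $2B\rho/\rho^2$. That coefficient is at least $\sigma^2/2$, so $\rho\le\rho_0$. ∎

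Let $P$ be the law of $\sum_yu_y\xi_y$, where $u\ge0$ and the $\xi_y$ are i.i.d. from $\nu$. Then $M_P(z)=\prod_yM_\nu(u_yz)$. Its zeros are the numbers $\zeta/u_y$ with $M_\nu(\zeta)=0$ and $u_y>0$. Therefore

$$\Lambda(P)=\max_yu_y/\rho_\nu.\tag{10}$$

Taking $u_y=\pi_yp_y(A_a)$ and using (1) proves (4).

Next, let $\bar P$ be the law of $(\sum_y\pi_yf_y\xi_y,\sum_y\pi_y\xi_y)$ under (Ind). Then

$$M_{\bar P}(z,w)=\prod_yM_{\nu_y}\big(\pi_y(f_yz+w)\big).\tag{11}$$

For each $y$, Lemma 8 provides a line $f_yz+w=c$ on which (11) vanishes. On a line $fz+w=c$ with $f\notin\{f_1,\dots,f_K\}$, every factor is a nonconstant entire function of $z$, so the product is not identically zero. Hence $S(\bar P)=\max_yf_y$. Taking $f_y=p_y(A_a)$ proves (5).

For $K=2$, the first two arguments of $\Gamma$ in (6) are thus $f_+=\max_yp_y(A_1)$ and $f_-=\min_yp_y(A_1)$. If they are equal, (1) gives $R(g)=\min\{\pi_1,\pi_2\}$. Otherwise $\alpha$ is the prior of the class attaining $f_+$, and the four namings have errors
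$$\alpha,\qquad1-\alpha,\qquad\alpha(1-f_+)+(1-\alpha)f_-,\qquad\alpha f_++(1-\alpha)(1-f_-).$$
The last is at least $\min\{\alpha,1-\alpha\}$, which gives (6). ∎

### A.3 Proof of Theorem 4

We prove a uniform deviation bound, then the stability of $\Lambda$, and then combine the two. Define
$$T=\sup_{g\in\mathcal G}\frac1m\sum_s\sum_a|\widehat F_s(A_a)-F_s(A_a)|.$$
Let $D$ be the supremum, over $u\ge0$ with $\|u\|_1\le1$, of the $W_1$ distance between the empirical and true laws of $(\langle u,\xi_s\rangle,Z_s)$.

**Lemma 9.** $\mathbb E[T+D]\le C\chi_{m,n}$.

*Proof.* Given $\xi_s$ and the size $n_s$, the points of set $s$ are i.i.d. The $\ell_1$ error of the frequencies of $A_1,\dots,A_K$ is twice the largest error over their unions. By the VC bound (Devroye & Lugosi, 2001), its supremum over $g$ has expectation at most $C\sqrt{d/n_s}$ when $n_s\ge1$. Hence
$$\mathbb ET\le\mathbb E\big[C\sqrt{dn_s}/n+|n_s/n-Z_s|\big]\le C\sqrt{d/n},$$
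where we used $\mathbb En_s=n$ and $\mathbb E(n_s/n-Z_s)^2=1/n$.

For a 1-Lipschitz function $\psi$ on $[0,B]^2$, put
$$D_\psi=\sup_u\Big[\frac1m\sum_s\psi(\langle u,\xi_s\rangle,Z_s)-\mathbb E\psi(\langle u,\xi_1\rangle,Z_1)\Big].$$
Apply symmetrization, the contraction lemma, and Massart's lemma for the $K+1$ extreme values of $u$ (Shalev-Shwartz & Ben-David, 2014, Ch. 26). They give $\mathbb ED_\psi\le C\sqrt{\ln K/m}$. By McDiarmid's inequality, $D_\psi-\mathbb ED_\psi$ is sub-Gaussian with variance proxy $C/m$.

Up to additive constants, the functions $\psi$ have a uniform $r$-net of size $\exp(C/r^2)$ (Kolmogorov & Tikhomirov, 1959). Since $D=\sup_\psi D_\psi$, we obtain
$$\mathbb ED\le2r+C\sqrt{\ln K/m}+C/(r\sqrt m).$$
Take $r=m^{-1/4}$, and use $D\le2B$ when $m<\ln K$. ∎

We say that an entire function $\Phi$ has *growth $b$* if $\Phi(0)=1$ and $|\Phi(z)|\le e^{b|z|}$. By Jensen's formula, it then has at most $ebr$ zeros in $|z|\le r$, counted with multiplicity.

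**Lemma 10.** *Let $\Phi$ have growth $b$, and let $|z_0|\le\varrho$ and $0<r\le\varrho$. The mean of $\ln|\Phi|$ on the circle $|z-z_0|=r$ is at least $-11b\varrho\log_2(4\varrho/r)$.*

*Proof.* Call this mean $I(r)$. The function $3b\varrho-\ln|\Phi|$ is nonnegative and superharmonic on $|z-z_0|\le2\varrho$. The Poisson kernel of this disc at the point $0$ is at least $1/3$. Hence $3b\varrho\ge\frac13(3b\varrho-I(2\varrho))$, that is, $I(2\varrho)\ge-6b\varrho$.

Also $I(4\varrho)\le5b\varrho$. Since $I$ is convex in $\ln r$, it follows that $I(r)\ge-6b\varrho-11b\varrho\log_2(2\varrho/r)$. ∎

The next lemma is the main analytic step. It requires no separation between the rays, which is what allows $\nu$ to be unknown.

**Lemma 11.** *Let $\Phi$ and $\Psi$ have growth $b\ge1$, and let $0<\tau\le1$. Suppose that*

- *$\Phi(1)=0$, and $\Phi$ has no zero in $|z|<1$;*
- *$\Psi$ has no zero in $|z|<1+\tau$;*
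- *the zeros of $\Phi\Psi$ in $|z|\le4$ lie on at most $J$ rays from the origin.*

*Put $\ell=\ln(4b/\tau)$ and $\delta=\max_{|z|\le1/b}|\Phi-\Psi|$. Then*
$$\ln(1/\delta)\le C\tau^{-1/2}\ell^{2+J/2},$$
*where $C$ depends only on $J$.*

*Proof.* We may assume $\delta<1$. Let $h=\Phi'/\Phi-\Psi'/\Psi$.

We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α). It says that if $f$ is analytic and $|f/f(0)|<e^M$ on $|z|\le r$, with $M>1$, then on $|z|\le r/4$ the function $f'/f$ differs by $O(M/r)$ from the sum of $1/(z-\zeta)$ over the zeros with $|\zeta|\le r/2$. With $r=8$, we get

$$h(z)=\sum_{\Phi(\zeta)=0,\ |\zeta|\le4}\frac1{z-\zeta}-\sum_{\Psi(\zeta)=0,\ |\zeta|\le4}\frac1{z-\zeta}+h_0(z).\tag{12}$$

For an absolute constant $C_0\ge1$, the two sums have at most $C_0b$ terms together, and $h_0$ is analytic with $|h_0|\le C_0b$ on $|z|\le2$.

For a zero in (12), call $|\arg\zeta|\in[0,\pi]$ its *angle*. There are at most $J$ distinct angles. Put $q=\lceil\log_2(4C_0b)\rceil$. As $t$ runs over the numbers $(\tau/100)(10^4q)^{-i}$ with $i=0,\dots,J$, the intervals $(t/(100q),\,100t)$ are disjoint. Fix a $t$ whose interval contains no angle. Then $t\ge c\tau\ell^{-J}$.

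Call a point of $|z|\le2$ *safe* if it is at distance at least $t/100$ from every zero in (12). At safe points, $|h|\le H:=200C_0b/t$. For $r\in[t,1]$, the disc $D_r=\{|z-(1-r)|\le r/2\}$ is safe. Define
$$E(r)=\ln\big(H/\max_{D_r}|h|\big)\ge0.$$

*Step 1: $E(t)\le C\ell$.* Let $x=1-t$. Let $a$ and $a_0$ be the coefficients of $(z-x)^{q-1}$ in the Taylor series of $h$ and $h_0$ at $x$. By (12),
$$-t^qa=\sum_{\Phi}\Big(\frac t{\zeta-x}\Big)^q-\sum_\Psi\Big(\frac t{\zeta-x}\Big)^q-t^qa_0.$$
Cauchy's estimate with radius $1$ gives $|t^qa_0|\le C_0b2^{-q}\le1/4$. The zeros with $|\zeta-x|\ge2t$ include all zeros of $\Psi$, and together they contribute at most $1/4$ in modulus.

Any other zero satisfies $|\zeta-1|<3t$. Its angle is below $100t$, and hence at most $t/(100q)$. Thus $|\zeta-|\zeta||\le t/(50q)$, while $|\zeta|-x\ge t$. It follows that $|\arg(\zeta-x)|\le1/q$, so its term has positive real part. The zero $\zeta=1$ contributes $1$.

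Therefore $t^q|a|\ge1/2$. Cauchy's estimate on $D_t$ gives $\max_{D_t}|h|\ge2^{-q}/t\ge1/(8C_0b)$, and so $E(t)\le C\ell$.

In the remaining steps we use Hadamard's three-circles theorem in the following form. Suppose an analytic function is bounded by $H$ on a disc of radius $r_3$, and has maximum moduli $m_1,m_2$ on the concentric discs of radii $r_1<r_2<r_3$. Then

$$\ln\frac H{m_2}\ge\frac{\ln(r_3/r_2)}{\ln(r_3/r_1)}\,\ln\frac H{m_1}.\tag{13}$$

*Step 2: $E(1)\ge c\ln(1/\delta)/\ell$.* On $|z|\le1/(8b)$, Schwarz's lemma gives $|\Phi-1|,|\Psi-1|\le(e+1)/8<1/2$. Write
$$h=\frac{\Phi'-\Psi'}\Phi+\frac{\Psi'(\Psi-\Phi)}{\Phi\Psi}.$$
Cauchy's estimates give $|h|\le15b\delta\le H\delta$ on this disc. Now apply (13) with center $0$ and radii $1/(8b)$, $1/2$, $3/4$.

*Step 3: $E(t)\ge c\sqrt t\,E(1)$.* We pass from scale $r$ to scale $r'$, where $t\le r'\le r\le1$, by two kinds of moves.

A *short move* applies when $r'\ge r/2$. Use (13) with center $1-r$ and radii $r/2$, $3r/4$, $9r/10$. The outer disc is safe, and the middle disc contains $D_{r'}$. Hence $E(r')\ge E(r)/4$.

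A *long move* applies when $r\le1/100$ and no angle lies in $(r'/100,\,100r)$. Substitute $z=1-v^2$, and consider the discs in $v$ with center $\sqrt r$ and radii
$$r_1=0.2\sqrt r,\qquad r_2=\sqrt r-0.7\sqrt{r'},\qquad r_3=\sqrt r-0.5\sqrt{r'}.$$
On the outer disc, $|z-1|\le4r$. Moreover, $z$ is at distance at least $r'/4$ from $[1,\infty)$, because for real $k$,
$$|v^2+k^2|=|v+ik|\,|v-ik|\ge(\mathrm{Re}\,v)^2\ge r'/4.$$
A zero of angle at most $r'/100$ is within $r'/25$ of $[1,\infty)$. A zero of angle at least $100r$ is at distance at least $\sin(100r)\ge50r$ from $1$. So the image of the outer disc is safe.

The inner disc maps into $D_r$, since there $|v^2-r|\le0.44r$. The image of the middle disc contains $D_{r'}$, since $|\sqrt{1+w}-1|<0.3$ for $|w|\le1/2$. Finally, $\ln(r_3/r_2)\ge0.2\sqrt{r'/r}$ and $\ln(r_3/r_1)\le2$. Applying (13) to $h(1-v^2)$ gives
$$E(r')\ge0.1\sqrt{r'/r}\,E(r).$$

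Now remove from $[t,1]$ the interval $(1/100,1]$ and, for each angle $\gamma$, the interval $(\gamma/100,\,100\gamma)$. The removed part can be crossed by $O(J)$ short moves. The rest consists of at most $J+1$ closed intervals, and each can be crossed by one long move. The factors $\sqrt{r'/r}$ multiply to at least $\sqrt t$, which proves Step 3.

Together, the three steps give $\ln(1/\delta)\le C\ell^2/\sqrt t\le C\tau^{-1/2}\ell^{2+J/2}$. ∎

Write $\mu_P$ for the mean of $P$.

**Lemma 12.** *Let $L$ be as in (8), with $C$ large enough. For all $Q\in\mathcal P_\beta$ and $P\in\mathcal P_{1/K}$,*
$$\Lambda(Q)\le\Lambda(P)+\epsilon\mu_P+L\,W_1(P,Q).$$

*Proof.* By (10) and Lemma 8,
$$\beta\mu_Q/\rho_0\le\Lambda(Q)\le B\mu_Q.$$
We may assume $\Lambda(Q)>\Lambda(P)+\epsilon\mu_P$, and it suffices to prove $W_1(P,Q)\ge B\mu_Q/L$.

This is clear if $W_1(P,Q)\ge\mu_Q/2$. Otherwise $\mu_Q/2<\mu_P<3\mu_Q/2$, and both laws are supported in $[0,2B\mu_P]$. Let $z_0$ be a zero of $M_Q$ with $|z_0|=1/\Lambda(Q)$, and put
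$$\Phi(z)=M_Q(z_0z),\qquad\Psi(z)=M_P(z_0z),\qquad b=\frac{2B\mu_P}{\Lambda(Q)},\qquad\tau=\frac{\epsilon b}{2B}.$$
Both functions have growth $b$, with $1\le b\le3B\rho_0/\beta$ and $\tau<1$. Since $\Lambda(P)<(1-\tau)\Lambda(Q)$, the function $\Psi$ has no zero in $|z|<1+\tau$.

Consider a zero of $M_P$ or $M_Q$ of modulus at most $4|z_0|$. It has the form $\zeta/u_y$, where $\zeta$ is a zero of the corresponding $M_\nu$. By (10),
$$|\zeta|\le4\max_yu_y/\Lambda(Q)\le4\rho_0.$$
Each of the two functions $M_\nu$ has at most $4eB\rho_0$ such zeros, and dividing by $u_y>0$ preserves the ray. So Lemma 11 applies with $J=\lceil8eB\rho_0\rceil$ and $\ell=\ln(8B/\epsilon)$.

Put $\eta=W_1(P,Q)/(2B\mu_P)$. The Lipschitz constant of $x\mapsto e^{z_0zx}$ on $[0,2B\mu_P]$ gives

$$|\Phi(z)-\Psi(z)|\le b|z|e^{b|z|}\eta.\tag{14}$$

We bound $\eta$ from below in two ways. First, $\ln|\Psi(1)|$ equals the mean of $\ln|\Psi|$ on $|z-1|=\tau/2$. By Lemma 10, it is at least $-11b\log_2(8/\tau)$. Since $\Phi(1)=0$, (14) at $z=1$ yields
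$$\ln(1/\eta)\le Cb\ln(1/\epsilon).$$
Second, (14) gives $\delta\le e\eta$, so Lemma 11 yields
$$\ln(1/\eta)\le C(\epsilon b)^{-1/2}\ln^C(1/\epsilon).$$
We have $b\le C/\beta$ and $\min\{b,(\epsilon b)^{-1/2}\}\le\epsilon^{-1/3}$. Hence $\eta\ge1/L$, and $W_1(P,Q)\ge2B\mu_P/L\ge B\mu_Q/L$. ∎

We can now prove the theorem. Put $W_A=W_1(\widehat P_A,P_A)$. By the triangle inequality and scaling,
$$W_A\le\frac1m\sum_s|\widehat F_s(A)-F_s(A)|+\mu(A)D.$$
So $\sum_aW_{A_a}\le T+D$ for every classifier in $\mathcal G$.

For every region $A$, Lemma 12 gives
$$\widehat\Lambda(A)\le\Lambda(P_A)+\epsilon\mu(A)+LW_A.$$
For a region of a $\beta$-precise classifier, the choice $Q=P_A$ in (7) gives
$$\widehat\Lambda(A)\ge\Lambda(P_A)-LW_A.$$
Sum the first inequality over the regions of $\widehat g$, and the second over those of $g$. The optimality of $\widehat g$ and (4) then give
$$R(\widehat g)-R(g)\le\rho_0\big(\epsilon+2L(T+D)\big).$$
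Lemma 9 completes the proof. ∎

For sets of exactly $n$ points, only the bound on $T$ changes. (If $Z_s=0$, the priors of that set may be chosen arbitrarily.) It becomes $\mathbb ET\le C\sqrt{d/n}+\mathbb E|Z_s-1|$, and independence gives $\mathbb E|Z_s-1|\le B(\sum_y\pi_y^2)^{1/2}$.

### A.4 Proof of Theorem 5

**Lemma 13.** *Let $P,Q\in\bar{\mathcal P}$, and let $\bar\mu$ be the larger of the means of their first coordinates. Then*
$$|S(P)-S(Q)|\le\epsilon(K\bar\mu+1)+L'W_1(P,Q).$$

*Proof.* Let $P$ have parameters $(\pi_y,f_y,\nu_y)$, and let $Q$ have parameters $(\pi'_y,f'_y,\nu'_y)$. By symmetry, we may assume
$$f_1=S(P)>S(Q)+\epsilon(K\bar\mu+1).$$
Since $S\le1$, it suffices to show $W_1(P,Q)\ge1/L'$. Put $k=\min\{K,1/\epsilon\}$. We have $f_1\ge\bar\mu$ and $f_1\ge\epsilon K\bar\mu$, so $K\bar\mu/f_1\le k$.

Take a zero $\zeta$ of $M_{\nu_1}$ with $|\zeta|\le\rho_0$. For $|w|=1$, set $z=(\zeta/\pi_1-w)/f_1$. Then $|z|\le CK/f_1$, so $|z|\le CK/\epsilon$ and $|z|\bar\mu\le Ck$. By (11), $M_P(z,w)=0$, while
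$$M_Q(z,w)=\prod_yM_{\nu'_y}(c_y+r_yw),\qquad c_y=\frac{\pi'_yf'_y\zeta}{\pi_1f_1},\quad r_y=\pi'_y\Big(1-\frac{f'_y}{f_1}\Big).$$

Here $\epsilon\pi'_y\le r_y\le\pi'_y$. With $\varrho_y=|c_y|+\pi'_y$, we have $\sum_y\varrho_y\le Ck$ and $\varrho_y/r_y\le CK/\epsilon$. Apply Lemma 10 to each factor. The mean of $\ln|M_Q(z,w)|$ over $|w|=1$ is then at least $-Ck\ln(K/\epsilon)$. So for some $w$,
$$|M_Q(z,w)-M_P(z,w)|\ge(K/\epsilon)^{-Ck}.$$

Both laws are supported in $[0,B\bar\mu]\times[0,B]$. On this set, $(x,x')\mapsto e^{zx+wx'}$ has Lipschitz constant at most $(|z|+1)e^{B|z|\bar\mu+B}\le(K/\epsilon)^{Ck}$. Hence $W_1(P,Q)\ge1/L'$. ∎

For every decision region $A$ of a classifier in $\mathcal G$, the empirical law of $(\widehat F_s(A),\widehat F_s(\mathcal X))$ is within $2T+D$ of $\bar P_A$. The fitted law is therefore within $W=4T+2D$ of $\bar P_A$. Its first coordinate has mean at most $\mu(A)+W$. By Lemma 13,

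$$\sup_{g\in\mathcal G}\frac1K\sum_a|\widehat S(A_a)-S(\bar P_{A_a})|\le2\epsilon+(K+L')W.\tag{15}$$

The excess balanced error of $\widehat g_{\rm bal}$ is at most twice this quantity. Lemma 9 and $K\le L'$ give the first claim.

For the second claim, we show that $\Gamma$ is Hölder continuous with exponent $1/2$. Its definition gives $0\le\Gamma\le\max\{0,f_+-f_-\}$. Suppose two triples of arguments differ by at most $\eta\le1$ in each coordinate.

- If both gaps $f_+-f_-$ are at most $3\sqrt\eta$, the two values of $\Gamma$ differ by at most $3\sqrt\eta$.
- Otherwise, both gaps are at least $\sqrt\eta$. The clipped ratios $\alpha$ then differ by at most $C\sqrt\eta$, and so do the values of $\Gamma$.

By (15) and $|\widehat\mu(A_1)-\mu(A_1)|\le T$, the largest error over $\mathcal G$ in the three arguments of (6) has expectation at most $C(\epsilon+L'\chi_{m,n})$. Jensen's inequality finishes the proof. ∎

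### A.5 Proof of Theorem 6

Use the construction of A.1 with $t\ge6$ and $\nu$ uniform on $[0,2]$. Let $\mathcal G$ consist of the Bayes classifiers of the problems $\omega$.

**Lemma 14.** *The laws of $(U_j,V_j)$ and $(U_j,e^{i\pi/t_j}V_j)$ are within $Ce^{-ct}$ in total variation.*

*Proof.* Write $k=t_j$ and $\mathrm{sinc}\,x=\sin x/x$. The characteristic function of $(U_j-k,V_j)\in\mathbb R^3$ at the point $(a,re^{i\gamma})$ is
$$\psi(a,r,\gamma)=\prod_{y=1}^k\mathrm{sinc}\big(a+r\cos(2\pi y/k-\gamma)\big).$$
Rotating $V_j$ only shifts $\gamma$. Put $\varrho=|a|+r$.

Suppose $\varrho\le1$. On the strip $|\mathrm{Im}\,x|\le1$ we have $|a+r\cos x|\le\cosh1<\pi$. So $\ln\mathrm{sinc}(a+r\cos x)$ is analytic there and bounded by an absolute constant. Its $l$-th Fourier coefficient is therefore $O(e^{-|l|})$. Summing over $y$ retains only the frequencies divisible by $k$, so $\ln\psi$ varies with $\gamma$ by $O(ke^{-k})$. Since $0<\psi\le1$, the same bound holds for $\psi$.

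Suppose $\varrho>1$. At least $\lfloor k/3\rfloor$ of the cosines have modulus at least $1/2$ and the sign of $a$ (taken positive if $a=0$). The corresponding arguments of $\mathrm{sinc}$ have modulus at least $\varrho/2$. With $c_1=\sup_{|x|\ge1/2}|\mathrm{sinc}\,x|<1$, we get
$$|\psi|\le c_1^{\lfloor k/3\rfloor-2}(2/\varrho)^2.$$

Thus both characteristic functions lie in $L^2(\mathbb R^3)$ and differ there by at most $Ce^{-ck}$. By Plancherel's theorem, the same holds for the two densities. They are supported in $[-k,k]^3$, so the Cauchy–Schwarz inequality bounds their $L^1$ distance by $Ck^{3/2}e^{-ck}$. Decreasing $c$ absorbs the factor $k^{3/2}$. ∎

Draw $\omega$ uniformly at random. The data on different circles are independent, and those on circle $j$ depend only on $\omega_j$. By (9) and Lemma 14, their two possible laws are within $Cme^{-ct}$ in total variation, whatever the value of $n$.

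Suppose $Cme^{-ct}\le1/2$. Then every guess of $\omega_j$ from the data is wrong with probability at least $1/4$.

Let $\omega'$ be a fresh draw from the posterior of $\omega$ given the data. Then $(\widehat g,\omega')$ has the same law as $(\widehat g,\omega)$. Also $\Pr\{\omega'_j\ne\omega_j\}\ge1/4$ for each $j$, so $\mathbb EK'\ge K/4$. Lemma 7 gives, for an absolute constant $c_2>0$,
$$\mathbb E[\mathcal E_\omega(\widehat g)]=\tfrac12\,\mathbb E\big[\mathcal E_\omega(\widehat g)+\mathcal E_{\omega'}(\widehat g)\big]\ge c_2/t^3.$$

Choose $t=\lfloor c_3\epsilon^{-1/3}\rfloor$, where $0<c_3\le1$ and $c_3^3<c_2$. For small $\epsilon_0$ we have $6\le t\le K$, and the expected excess error exceeds $\epsilon$ in some problem. A successful learner must therefore have $Cme^{-ct}>1/2$. After decreasing $c$ and $\epsilon_0$, this gives $m\ge\exp(c\,\epsilon^{-1/3})$. ∎
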